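\documentclass[conference]{IEEEtran}
\usepackage{tcolorbox}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathsf E}
\newcommand{\F}{\mathsf F}
\newcommand{\K}{\mathsf K}
\newcommand{\Gr}{\operatorname{Gr}}

\title{The Large Galois Groups That Guarantee\\ Full-Length Two-Dimensional MRD Codes\\ in Characteristic Zero}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In characteristic zero, Gabidulin codes require a field extension with a cyclic Galois group. We determine exactly how far this hypothesis can be relaxed for linear maximum rank distance (MRD) codes of dimension two and full length, in all sufficiently large degrees~$m$. Call a code \emph{stably MRD} if it remains MRD whenever the base field is enlarged without changing the Galois group. We prove that a stably MRD code of length~$m$ and dimension two exists if and only if the group is cyclic, dihedral, or $\mathbb Z_2\times\mathbb Z_{m/2}$. An extension with any other group of large order has a base change, with the same group, that carries no MRD code with these parameters. In particular, among groups of large odd order, the existence theorem for support constrained MRD codes extends to no noncyclic group.

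The two noncyclic families come from an explicit construction. The converse combines a dimension bound from birational geometry with Fourier analysis on the Galois group.
\end{abstract}

\section{Introduction}
Gabidulin codes~\cite{delsarte,gabidulin} attain the Singleton bound in the rank metric. They are built from consecutive powers of one automorphism, and so they can be defined over every cyclic Galois extension~\cite{guralnick,roth,alr}. Yildiz, Raviv and Hassibi~\cite{yrh} showed that in characteristic zero they realize every zero pattern allowed by the GM--MDS theorem~\cite{lovett,yh}.

Cyclicity is automatic over finite fields, but it is a severe restriction in characteristic zero. Augot \textit{et al.}~\cite{acln} developed rank metric codes over arbitrary Galois extensions. For abelian groups they obtained analogs of Reed--Muller codes, which in general are not MRD. Linear codes over general extensions are also among the research directions proposed by Neri and Zullo~\cite{nz}. Support constraints are not the obstacle here, since the algorithm of~\cite{yrh} can be started from any MRD code (see the proof of Corollary~\ref{cor}). The question is which Galois groups guarantee an MRD code to start from.

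We answer this question for codes of dimension two and length $m$ equal to the extension degree, for all sufficiently large~$m$. The groups are the cyclic groups, the dihedral groups, and $\mathbb Z_2\times\mathbb Z_{m/2}$. For all other large groups, such as $\mathbb Z_2^r$, $\mathbb Z_p^2$, the generalized quaternion groups and the nonabelian simple groups, \emph{every} such code over \emph{every} extension fails to be MRD after a suitable change of the base field. Hence, no construction that uses only the Galois action can work for them. By duality, the same classification holds in dimension $m-2$. We do not treat the dimensions in between, and our threshold on~$m$ is not explicit. We also do not exclude that a particular extension with another group has an MRD code for arithmetic reasons.

Over finite fields, these codes correspond to maximum scattered subspaces~\cite{sheekey}. Recent classifications cover degree five~\cite{lp} and exceptional scattered polynomials~\cite{bgz}, where the base field is fixed and the extension grows. The Galois group is cyclic in both cases. Our noncyclic codes resemble the four-term scattered polynomials of~\cite{lz,nsz}. For the converse, we view the conjugates of a code as lines in a projective space and study their common transversals, as in~\cite{fs}. The use of a connectedness theorem to find geometrically irreducible subvarieties is taken from Koll\'ar~\cite{kollar}. The last part of the proof uses Hamidoune's atom argument~\cite{hamidoune}, and is in the spirit of the results in~\cite{dm,bft} on vertex-transitive graphs that resemble a circle.

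Section~\ref{sec:setup} sets up the problem, and Section~\ref{sec:main} contains the results and the construction. Section~\ref{sec:more} develops the tools for the proofs in Section~\ref{sec:proofs}.

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, and $\mathbb Z_n$ for the cyclic group of order~$n$. The indicator function of a set $S$ is $1_S$. Random elements of a finite group are uniform and independent, and $\mathbb E$ is the average over them. The translates of a subset $S$ of a group are the sets $gS$. A \emph{general} point of a variety is a point of a sufficiently small dense open subset.

\section{Problem Setup}\label{sec:setup}

\subsection{Field extensions}
Throughout, $\F$ has characteristic zero and $\E/\F$ is a Galois extension of degree $m$ with group $G$. A field $\F'\supseteq\F$ is \emph{admissible} if $\E'=\E\otimes_\F\F'$ is a field. In this case $\E'/\F'$ is again Galois with group $G$. The union of a chain of admissible fields is admissible.

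\subsection{Rank metric codes}
For $k\leq n\leq m$, an $[n,k]_{\E/\F}$ code is a $k$--dimensional $\E$--subspace $\mathcal C$ of $\E^n$. The rank of a codeword is the dimension of the $\F$--span of its entries, and $\mathcal C$ is MRD if all nonzero codewords have rank at least $n-k+1$. Equivalently,
\begin{equation}\label{eq:mrd}
\mathcal C\cap(W\otimes_\F\E)=0
\end{equation}
for every subspace $W\subseteq\F^n$ of dimension $n-k$. Taking orthogonal complements shows that the dual of an MRD code is MRD.

For admissible $\F'$, a generator matrix of $\mathcal C$ also generates an $[n,k]_{\E'/\F'}$ code. If $\mathcal C$ is not MRD, neither is this code. We call $\mathcal C$ \emph{stably MRD} if it is MRD over every admissible field. Gabidulin codes are stably MRD, since they remain Gabidulin codes.

\subsection{Problem definition}
Given $\mathcal Z_1,\dots,\mathcal Z_k\subset[n]$, one asks for an MRD code whose generator matrix $\mathbf G$ satisfies
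\begin{equation}\label{eq:zeros}
\mathbf G_{ij}=0\quad\text{for all }i\in[k],\ j\in\mathcal Z_i.
\end{equation}
This requires
\begin{equation}\label{eq:cond}\textstyle
\left|\bigcap_{i\in\Omega}\mathcal Z_i\right|+|\Omega|\leq k\quad\text{for all }\varnothing\neq\Omega\subseteq[k],
\end{equation}
and \eqref{eq:cond} suffices when $G$ is cyclic~\cite[Thm.~1]{yrh}. We ask for which other groups MRD codes exist regardless of the base field. Dimension one is trivial for every group, so the first case is $k=2$.

\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:main}
There is an absolute constant $m_0$ with the following property. If $\E/\F$ is a Galois extension in characteristic zero with group $G$ of order $m\geq m_0$, then the following are equivalent:
\begin{enumerate}[(i)]
\item $G$ is cyclic, dihedral, or isomorphic to $\mathbb Z_2\times\mathbb Z_{m/2}$.
\item There is a stably MRD $[m,2]_{\E/\F}$ code.
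\item For every admissible $\F'$, there is an $[m,2]_{\E'/\F'}$ MRD code.
\end{enumerate}
If $\F$ is a number field, the equivalence also holds when only number fields $\F'$ are allowed in (ii) and only algebraic extensions are allowed in (iii).
\end{theorem}

For support constraints, this has the following consequences.

\begin{corollary}\label{cor}
Let $m\geq m_0$.
\begin{enumerate}[(a)]
\item If $G$ is as in (i), $k\in\{2,m-2\}$, $k\leq n\leq m$, and \eqref{eq:cond} holds, then some $[n,k]_{\E/\F}$ MRD code has a generator matrix satisfying \eqref{eq:zeros}.
\item If $m$ is odd, then \eqref{eq:cond} is sufficient for all $k\leq n\leq m$ over all admissible fields if and only if $G$ is cyclic.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (b) follows from Theorem~\ref{thm:main} and~\cite[Thm.~1]{yrh}. For (a), let $\mathbf A_0$ generate an $[m,k]_{\E/\F}$ MRD code. If $\mathbf B\in\F^{m\times n}$ has rank $n$, then $\mathbf A=\mathbf A_0\mathbf B$ generates an MRD code, because ranks drop by at most $m-n$. In~\cite[Lemma~1 and Sec.~V]{yrh}, a matrix $\mathbf T$ is given such that $\mathbf T\mathbf A$ satisfies \eqref{eq:zeros} and $\det\mathbf T$ is a nonzero polynomial in the entries of $\mathbf A$. The map $\mathbf B\mapsto\mathbf A_0\mathbf B$ is surjective over $\E$, so $\det\mathbf T$ is a nonzero polynomial in $\mathbf B$. As $\F$ is infinite, it is nonzero at some $\mathbf B\in\F^{m\times n}$ of rank~$n$.
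\end{proof}

\subsection{Code Construction}
Both noncyclic groups in (i) have order $m=2t$ and are generated by an element $\theta$ of order $t$ and an involution $\tau\notin\langle\theta\rangle$, with $\tau\theta\tau=\theta^{\pm1}$. Write $\bar x=\tau(x)$, and let $\F(\sqrt e)$ be the fixed field of $\theta$.

\begin{tcolorbox}[colframe=black,colback=white,sharp corners,boxrule=0.45pt]
\textbf{Inputs:} $\theta$, $\tau$, and an $\F$--basis $x_1,\dots,x_m$ of $\E$.

\textbf{Steps:}
\begin{itemize}
\item Choose $\alpha\in\F(\sqrt e)$ with
\begin{equation}\label{eq:alpha}
2\alpha\bar\alpha\neq1,\ \ (\alpha\bar\alpha)^t\neq1,\ \ \alpha^{2t}\neq\bar\alpha^{2t}.
\end{equation}
\item Set $\beta=-\bar\alpha$ if $G$ is abelian, and $\beta=2\alpha$ otherwise.
\end{itemize}

\textbf{Output:} The $2\times m$ matrix with columns
\[
\begin{bmatrix}x_j+\alpha\,\theta(x_j)\\ \bar x_j+\beta\,\theta(\bar x_j)\end{bmatrix},\qquad j\in[m].
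\]
\end{tcolorbox}

The choice $\alpha=s+\sqrt e$ satisfies \eqref{eq:alpha} for all but finitely many integers $s$.

\begin{theorem}\label{thm:construction}
For every $t\geq2$, this matrix generates a stably MRD $[m,2]_{\E/\F}$ code.
\end{theorem}

\section{More on the Conjugates of a Code}\label{sec:more}
Fix an $[m,2]_{\E/\F}$ code $\mathcal C$ with $m\geq5$. Let $\K$ be an algebraic closure of $\E$, let $\Gamma=\operatorname{Gal}(\K/\F)$, and let $V=\K^m$. Varieties are taken over $\K$. For $g\in G$, let $\ell_g\subset V$ be the two-dimensional space spanned by $g(\mathcal C)$, and let $\mathbb P_g$ be its projective line. The group $\Gamma$ permutes the $\ell_g$ transitively, by left multiplication on the indices.

\subsection{Common transversals}
Let $\Gr$ be the Grassmannian of subspaces $W\subset V$ of codimension two, and put
\[
D_g=\{W\in\Gr: W\cap\ell_g\neq0\},\qquad X=\textstyle\bigcap_{g\in G}D_g.
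\]
The set $X$ is defined over $\F$. By \eqref{eq:mrd}, $\mathcal C$ is MRD over an admissible $\F'$ exactly when $X$ has no $\F'$--point. Consider the following hypothesis.

\smallskip
\noindent\textbf{(H)} \emph{No nonempty irreducible closed subset of $X$ is $\Gamma$--stable.}

\begin{lemma}\label{lem:H}
If (H) fails, then $\mathcal C$ is not MRD over some admissible $\F'$. If $\F$ is a number field, $\F'$ can be taken to be a number field.
\end{lemma}
\begin{proof}
Such a subset is a geometrically irreducible $\F$--variety $Z$. Its function field is admissible, and $Z$ has a point over it. Moreover, $Z$ is birational to an absolutely irreducible hypersurface $P(s_1,\dots,s_r,y)=0$ with $P$ monic in $y$. If $\F$ is a number field, Hilbert's irreducibility theorem~\cite[Ch.~12--13]{fj} gives a Zariski dense set of $s\in\F^r$ for which $P(s,y)$ is irreducible over $\E$. For a suitable such $s$, a root of $P(s,y)$ gives a point of $Z$ over an admissible number field.
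\end{proof}

We assume (H) for the rest of this section. In particular, $\mathcal C$ is MRD. Let
\[
Y=\Big\{(W,(p_g))\in\Gr\times\prod_{g\in G}\mathbb P_g:\ p_g\subset W\text{ for all }g\Big\},
\]
regarded as the zero scheme of the maps $p_g\to V/W$. The group $\Gamma$ permutes the components of $Y$. It fixes none of them, since the image of a fixed component in $X$ would violate (H).

We use two results on a smooth projective variety $P$ in characteristic zero, with canonical divisor $K_P$.
\begin{itemize}
\item If $(P,\Delta)$ is log canonical but not Kawamata log terminal, and $-(K_P+\Delta)$ is ample, then $(P,\Delta)$ has a unique minimal log canonical center~\cite[Thm.~6.6]{ambro}.
\item If $D$ is an effective divisor and $(P,D)$ is log canonical, then for every $s\geq1$, the $(s-1)$--jets along which $D$ vanishes to order at least $s$ have codimension at least $s$ among all $(s-1)$--jets of $P$~\cite[Thm.~0.1]{mustata}.
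\end{itemize}

\begin{lemma}\label{lem:dim}
Every component of $Y$ has dimension $m-4$, and the scheme $Y$ is smooth at its general point.
\end{lemma}
\begin{proof}
Each $D_g$ is a hyperplane section in the Pl\"ucker embedding, so $D=\sum_gD_g$ is anticanonical. Suppose that its log canonical threshold $c$ is less than $1$. Then $(\Gr,cD)$ has a unique minimal log canonical center, which must be $\Gamma$--stable. This center lies in some $D_g$, hence in all of them, contrary to (H). So $(\Gr,D)$ is log canonical.

We now bound the space of $1$--jets of $Y$, that is, of its points over $\K[z]/(z^2)$. Locally, $D_g$ is the determinant of the $2\times2$ matrix $\mathbf M_g$ of the map $\ell_g\to V/W$. Take a $1$--jet of $\Gr$ that lifts to $Y$, and let $e_g\in\{0,1,2\}$ be maximal with $\mathbf M_g\equiv0\bmod z^{e_g}$. In a basis of $\ell_g\otimes\K[[z]]$ whose first vector lifts $p_g$, the first column of $\mathbf M_g$ vanishes modulo $z^2$. Hence $D_g$ vanishes to order at least $2+e_g$ along every arc extending the jet. Also, the possible $1$--jets of $p_g$ form a family of dimension $e_g$.

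Thus, for each $j$, the liftable $1$--jets with $\sum_ge_g=j$ have codimension at least $2m+j$ in a space of dimension $4(m-2)$, and each has a $j$--dimensional family of lifts. So the total tangent space of $Y$ has dimension at most $2(m-4)$. On the other hand, $Y$ is locally cut out by $2m$ equations in dimension $3m-4$, so its components have dimension at least $m-4$. Both claims follow.
\end{proof}

\subsection{Components and four-element sets}
A component $Z$ of $Y$ \emph{covers} a four-element set $T\subset G$ if it dominates $\prod_{g\notin T}\mathbb P_g$.

At a point of $Y$, choose a basis $p_g,q_g$ of each $\ell_g$, where $p_g$ now also denotes a vector spanning the given subspace. Let $B=\{c\in\K^G:\sum_gc_gp_g=0\}$. Let $\xi_g\in V/W$ be the class of $q_g$, let $\zeta_g\in B^*$ be the functional $c\mapsto c_g$, and put $\omega_g=\xi_g\otimes\zeta_g$.

\begin{lemma}\label{lem:cover}
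Every four-element set is covered by one or two components. Let $Z$ cover some set. Then at a general point of $Z$ we have $\dim B=2$, and $Z$ covers $T$ if and only if $(\omega_g)_{g\in T}$ is a basis of $(V/W)\otimes B^*$.
\end{lemma}
\begin{proof}
Fix the $p_g$ for $g\notin T$, and a subspace of dimension $m-4$ containing them. The spaces $W$ containing this subspace form a quadric in $\mathbb P^5$. The indices in $T$ impose four linear conditions on it, so the fiber of $Y$ is nonempty. For general $p_g$, the fiber is finite by Lemma~\ref{lem:dim}. These $p_g$ are then independent, since otherwise the four conditions would be imposed on a Grassmannian of dimension at least six. A finite linear section of a quadric has at most two points, and by finiteness $W$ determines the remaining $p_g$. This proves the first claim.

By finiteness again, the $p_g$ span $W$ at a general point of $Z$, so $\dim B=2$. A tangent vector consists of a map $\phi:W\to V/W$ and scalars $s_g$ with $\phi(p_g)=s_g\xi_g$. Given the $s_g$, such a $\phi$ exists exactly when $\sum_gc_gs_g\xi_g=0$ for all $c\in B$, and it is unique. So the tangent space is $\{s\in\K^G:\sum_gs_g\omega_g=0\}$. By Lemma~\ref{lem:dim} and generic smoothness, $Z$ covers $T$ exactly when this space projects isomorphically onto $\K^{G\setminus T}$.
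\end{proof}

\subsection{Spans of conjugates}
For $S\subseteq G$, define $\ell_S=\sum_{g\in S}\ell_g$ and
\[
f(S)=\dim\ell_S-|S|,\qquad f^*(S)=f(G\setminus S).
\]
The letter $h$ will stand for either $f$ or $f^*$. Both functions are invariant under translation, satisfy $h(S)\leq|S|$, and are submodular:
\[
h(S\cap S')+h(S\cup S')\leq h(S)+h(S').
\]
The \emph{support} of a functional $a\in V^*$ is $\{g:a(\ell_g)\neq0\}$. A \emph{relation} is a tuple of vectors $v_g\in\ell_g$ with sum zero, and its support is $\{g:v_g\neq0\}$. Each $c\in B$ gives the relation $(c_gp_g)$. The functionals supported inside $U$ form a space of dimension $|U|-f^*(U)$, and the relations supported inside $U$ form a space of dimension $|U|-f(U)$.

\begin{lemma}\label{lem:coset}
\begin{enumerate}[(a)]
\item $h\geq0$ and $h(\varnothing)=h(G)=0$.
\item $h(S)\geq|S|$ if $S$ is a coset of a proper subgroup.
\item $h(S)\geq|N|$ if $N$ is a normal subgroup and $S\neq\varnothing,G$ is a union of cosets of $N$.
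\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $\ell_G\neq V$, then $\ell_G$ lies in a hyperplane defined over $\F$, and any $W$ in this hyperplane belongs to $X$. As $\mathcal C$ is MRD, we get $f(G)=0$. The minimizers of $f$ are closed under intersection, so the smallest one is invariant under translation. It is therefore $\varnothing$ or $G$, and $f\geq0$.

(b) We may assume that $S$ is a proper subgroup $H$, with fixed field $\E^H$. If $f(H)<|H|$, the sum map $\bigoplus_{g\in H}\ell_g\to V$ is not injective. This map is the scalar extension of the trace map $\mathcal C\to(\E^H)^m$. So some nonzero codeword has all its entries in the kernel of the trace $\E\to\E^H$. Its rank is at most $m-[G:H]\leq m-2$, a contradiction.

If $f^*(H)<|H|$, some nonzero functional defined over $\E^H$ is supported inside $H$. Its $[G:H]$ conjugates have disjoint nonempty supports. Their span is defined over $\F$, has dimension at least two, and its restriction to each $\ell_g$ has dimension at most one. The common kernel of two independent $\F$--rational functionals in this span is an $\F$--point of $X$, again a contradiction.

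(c) Among such unions that minimize $f$, choose $S$ with $\min(|S|,m-|S|)$ smallest. Passing to the complement and to $f^*$ if necessary, assume that $|S|\leq m/2$. If $gS$ meets $S$, then $S\cup gS\neq G$, so $S\cap gS$ is also a minimizer, and $gS=S$. Hence $S$ is a coset of a proper subgroup, and (b) applies.
\end{proof}

\begin{lemma}\label{lem:support}
Let $T,U\subseteq G$, and let $p_g\in\mathbb P_g$ be general for $g\notin T$. Up to scaling, the nonzero functionals with support $U$ that kill these $p_g$ form a set of dimension less than $|T\cap U|-f^*(U)$. Likewise, the nonzero relations with support $U$ and with $v_g\in p_g$ for $g\notin T$ form a set of dimension less than $|T\cap U|-f(U)$. (Negative dimension means that the set is empty.)
\end{lemma}
\begin{proof}
A functional or relation with support $U$ determines a point of $\mathbb P_g$ for each $g\in U$. So each set is a general fiber of a map from an open subset of a projective space of dimension $|U|-h(U)-1$ to $\prod_{g\in U\setminus T}\mathbb P_g$.
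\end{proof}

Sets $S_1,\dots,S_r$ are \emph{independent} if all $2^r$ cells of their Venn diagram are nonempty. Two chains $S_1\subset\dots\subset S_M$ and $S'_1\subset\dots\subset S'_M$ form a \emph{grid of size $M$} if $(S_i\setminus S_{i-1})\cap(S'_j\setminus S'_{j-1})\neq\varnothing$ for all $i,j\geq2$.

\begin{lemma}\label{lem:petal}
\begin{enumerate}[(a)]
\item For $Q\subseteq G$, there are at most $2f(Q)+1$ pairwise disjoint nonempty sets $P\subseteq G\setminus Q$ with $f(Q\cup P)\leq f(Q)$.
\item There are no $216$ independent sets with $f\leq2$.
\item For every positive integer $c$ there is an $M$, depending only on $c$, such that sets with $f\leq c$ cannot form a grid of size~$M$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\kappa=f(Q)$ and suppose that there are $2\kappa+2$ such sets. For each of them, $\dim(\ell_{Q\cup P}/\ell_Q)\leq|P|$. So the $p_g$ with $g\in P$ are dependent modulo $\ell_Q$ on a nonempty closed subset of $\prod_{g\in P}\mathbb P_g$ of codimension at most one. Imposing all these conditions leaves a family of dimension at least $m-2\kappa-2$, on which the $p_g$ span at most $m-\kappa-2$ dimensions. For each member, the possible $W$ form a Grassmannian of dimension at least $2\kappa$. Hence $\dim Y\geq m-2$, contrary to Lemma~\ref{lem:dim}.

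(b) Take six independent sets with $f\leq\kappa\leq2$. Some set built from them by unions and intersections has $f<\kappa$. Otherwise submodularity gives $f=\kappa$ on all these sets, and the six fivefold intersections violate (a), with $Q$ the intersection of all six. Sets built from disjoint groups of six are again independent. So $216$ independent sets with $f\leq2$ yield $36$ with $f\leq1$, then six with $f\leq0$, and finally one with $f<0$.

(c) In a grid, $0\leq f(S_i\cap S'_j)\leq2c$. By the bipartite Ramsey theorem, we may pass to long subchains on which this value is a constant $\kappa$. Let $r=4c+2$ and consider
\[
Q=\textstyle\bigcup_{a=1}^r(S_{i_a}\cap S'_{j_a}),
\]
with $i_1<\dots<i_r$ and $j_1>\dots>j_r\geq2$. Each term meets the union of the earlier ones in $S_{i_{a-1}}\cap S'_{j_a}$, so $f(Q)\leq\kappa\leq2c$. Start with gaps of at least $2c+3$ between the $i_a$ and after $i_r$. Raising one $i_a$ by one adds a nonempty set to $Q$, and the $r$ possible added sets are disjoint. By (a), one of these moves increases $f(Q)$. After $2c+1$ such moves, $f(Q)>2c$, a contradiction.
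\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Theorem~\ref{thm:construction}}\label{sec:proofs}
We first verify the construction. For the converse, we find a set $R$ with $f(R)\leq2$ whose density is bounded away from $0$ and $1$. We then show that such a set forces $G$ to act on a circle with a kernel of order at most two.

\subsection{Proof of Theorem~\ref{thm:construction}}
The conditions \eqref{eq:alpha} persist over admissible fields, so it suffices to prove that the code is MRD. This means that
\[
\delta=\det\begin{bmatrix}x+\alpha\theta(x)&y+\alpha\theta(y)\\ \bar x+\beta\theta(\bar x)&\bar y+\beta\theta(\bar y)\end{bmatrix}
\]
is nonzero for all $\F$--independent $x,y\in\E$. Suppose that $\delta=0$. Expanding gives
\[
\delta=\Delta+\alpha\Xi_1+\beta\Xi_2+\alpha\beta\,\theta(\Delta),
\]
where $\Delta=x\bar y-\bar xy$, $\Xi_1=\bar y\theta(x)-\bar x\theta(y)$, and $\Xi_2=x\theta(\bar y)-y\theta(\bar x)$. Note that if $\theta(z)=\lambda z$ with $z\neq0$ and $\lambda\in\F(\sqrt e)$, then $\lambda^t=1$.

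If $G$ is abelian, then $\tau$ negates $\Delta$ and $\theta(\Delta)$, and sends $\Xi_1$ to $-\Xi_2$. Hence
\[
0=\delta-\tau(\delta)=2\big(\Delta-\alpha\bar\alpha\,\theta(\Delta)\big).
\]
Otherwise, the involution $\sigma=\theta\tau$ negates $\Xi_1$ and $\Xi_2$, and sends $\Delta$ to $-\theta(\Delta)$. Hence
\[
0=\frac\delta\alpha+\sigma\Big(\frac\delta\alpha\Big)=(1-2\alpha\bar\alpha)\Big(\frac\Delta\alpha-\frac{\theta(\Delta)}{\bar\alpha}\Big).
\]
In both cases \eqref{eq:alpha} gives $\Delta=0$. So $y=ux$ with $\bar u=u$, and
\[
\delta=(u-\theta(u))\big(\alpha\bar x\theta(x)-\beta x\theta(\bar x)\big).
\]
The first factor is nonzero because $u\notin\F$. Thus $\theta(x/\bar x)=(\beta/\alpha)(x/\bar x)$, which is impossible since $(\beta/\alpha)^t\neq1$.\hfill\qed

\subsection{A balanced set with a small span}
Let $\varepsilon=10^{-30}$. Call $S\subseteq G$ \emph{small} if $|S|<\varepsilon m$, \emph{large} if its complement is small, and \emph{balanced} otherwise.

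\begin{lemma}\label{lem:cut}
If (H) holds and $\varepsilon m>5$, then some balanced set $R$ has $f(R)\leq2$.
\end{lemma}
\begin{proof}
Suppose not. Then every set with $h\leq2$ is small or large.

\emph{Step 1: Free sets.} Call $T$ \emph{free} if $h(U)\geq\min(3,|T\cap U|)$ for every small $U$ and both choices of $h$. The empty set is free, and so are subsets of free sets. For free $T$ we have
\begin{equation}\label{eq:large}
h(U)<\min(3,|T\cap U|)\ \Longrightarrow\ U\text{ is large}.
\end{equation}

Let $T_0$ be free with $|T_0|\leq2$, and consider the small sets $U\supseteq T_0$ with $h(U)=|T_0|$. The set $T_0$ is one of them. By submodularity, the union of two of them has $h\leq|T_0|$. It is not large, so it is small and is again such a set. Hence there is a largest one, which we denote by $\operatorname{cl}_h(T_0)$.

A free set $T$ stays free after adding an element that lies outside $\operatorname{cl}_h(T_0)$ for both $h$ and all $T_0\subseteq T$ with $|T_0|\leq2$. Indeed, a violating $U$ would contain the new element and satisfy $h(U)=|T\cap U|\leq2$. Choosing five elements in turn, we must avoid $50$ small sets in total. So five random elements are distinct and form a free set with probability at least $1-50\varepsilon$.

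\emph{Step 2: Spread components.} Call a component \emph{spread} if it covers some set and, at its general point, the support of each nonzero $a\in W^\perp$ and of each nonzero $c\in B$ misses fewer than $2\varepsilon m$ elements. We claim that a component $Z$ covering a free set $T$ is spread.

Let $U$ be one of these supports, with $h=f^*$ for functionals and $h=f$ for relations. Lemma~\ref{lem:support} gives $h(U)<|T\cap U|\leq4$. If $h(U)\leq2$, then $U$ is large by \eqref{eq:large}. This applies to the sets $\{g:\xi_g\neq0\}$ and $\{g:\zeta_g\neq0\}$. Each of them is the support of a one-dimensional family, so it has $h\leq2$ by Lemma~\ref{lem:support}. Thus fewer than $2\varepsilon m$ of the $\omega_g$ vanish. If $h(U)=3$, then Lemma~\ref{lem:support} shows that $U$ contains every set covered by $Z$. By Lemma~\ref{lem:cover}, it contains every $g$ with $\omega_g\neq0$. This proves the claim.

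\emph{Step 3: There are exactly two spread components.} Let $Z$ be spread, and let $\delta(Z)$ be the probability that four random elements form a set covered by $Z$. By Lemma~\ref{lem:cover},
\begin{equation}\label{eq:two}\textstyle
\sum_Z\delta(Z)\leq2.
\end{equation}
Two random $\xi_g$ are dependent with probability at most $4\varepsilon$, and the same holds for the $\zeta_g$. Three tensors $\omega_g$ are independent if their $\xi_g$ are pairwise independent and their $\zeta_g$ are pairwise independent. So three random $\omega_g$ are dependent with probability at most $24\varepsilon$.

Define the \emph{weight} of a subspace of $(V/W)\otimes B^*$ as the fraction of indices $g$ for which it contains $\omega_g$. A two-dimensional subspace has weight at most $(24\varepsilon)^{1/3}<10^{-9}$. Hence the weights of any $200$ or fewer hyperplanes sum to at most $1.001$. In particular, this bound holds for the family of all hyperplanes of weight at least $0.01$.

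Let $\pi<1$ be the largest weight of a hyperplane. If four tensors are dependent, then the first three are dependent, or they span a hyperplane of weight below $0.01$ that contains the fourth, or all four lie in a hyperplane of weight at least $0.01$. These events have probabilities at most $24\varepsilon$, $0.01$ and $1.001\pi^3$. Therefore
\begin{equation}\label{eq:d1}
\delta(Z)\geq1-\pi^3-0.012.
\end{equation}
Counting bases with exactly three members in a hyperplane of weight $\pi$ gives
\begin{equation}\label{eq:d2}
\delta(Z)\geq4(1-\pi)(\pi^3-24\varepsilon).
\end{equation}

Suppose that $\pi>2/3$. The hyperplane of weight $\pi$ is then unique, and the indices outside it form the unique smallest set $U(Z)$ that meets every set covered by $Z$. Thus $U(\gamma Z)=\gamma U(Z)$ for $\gamma\in\Gamma$. These sets cover $G$, so $Z$ has at least $1/(1-\pi)$ conjugates. Their total contribution to \eqref{eq:two} is at least $\delta(Z)/(1-\pi)$. For $\pi\leq5/6$, this is at least $19/9-0.072>2$ by \eqref{eq:d1}. For $\pi>5/6$, it exceeds $2$ by \eqref{eq:d2}.

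So $\pi\leq2/3$, and \eqref{eq:d1} gives $\delta(Z)>2/3$. There are therefore at most two spread components. There is at least one by Steps 1 and 2, and none is $\Gamma$--stable. Hence there are exactly two, $Z_+$ and $Z_-$, and some element of $\Gamma$ exchanges them. We now rule this out.

\emph{Step 4: A sign on pairs.} Call a five-element set $T$ \emph{good} if it is free and the $\xi_g$ with $g\in T$ are pairwise independent at general points of both $Z_+$ and $Z_-$. Five random elements form a good set with probability at least $1-130\varepsilon$.

Let $T$ be good, and let $Y_T$ be a general fiber of $Y\to\prod_{g\notin T}\mathbb P_g$. It has dimension at most one. The fixed $p_g$ are independent, by the proof of Lemma~\ref{lem:cover}. So $Y_T$ is the zero scheme of a section of the rank ten bundle $\bigoplus_{g\in T}\mathcal Q\otimes\mathcal O_{\mathbb P_g}(1)$ on $\Gr(3,5)\times\prod_{g\in T}\mathbb P_g$, where $\mathcal Q$ has fiber $V/W$. Let $y=c_1(\mathcal Q)$, and let $x_g$ be the class of a point of $\mathbb P_g$. Then $Y_T$ is a curve of class $\prod_{g\in T}(c_2(\mathcal Q)+yx_g)$. The degrees of $\Gr(3,5)$ and $\Gr(2,4)$ give
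\[
y\cdot[Y_T]=y^6=5,\qquad x_g\cdot[Y_T]=c_2(\mathcal Q)y^4=2.
\]

On each component of $Y_T$, some $p_g$ with $g\in T$ is nonconstant. This is because, for fixed $(p_g)$, the possible $W$ form a Grassmannian whose dimension is not one. As the fiber is general, this curve lies in a component of $Y$ that covers the free set $T\setminus\{g\}$, that is, in $Z_+$ or $Z_-$. Since $\dim(Z_+\cap Z_-)\leq m-5$, it lies in only one of them. Write $[Y_T]=C_++C_-$ accordingly.

For distinct $i,j\in T$, the product $\xi_i\wedge\xi_j$ is a section of a line bundle of class $y-x_i-x_j$. It has finitely many zeros on $Y_T$ because $T$ is good, and its degree is $5-2-2=1$. So it has a single zero $z$, which lies on exactly one of $Z_+$ and $Z_-$. Consequently,
\[
\nu(i,j)=(y-x_i-x_j)\cdot(C_+-C_-)
\]
equals $+1$ if $z\in Z_+$ and $-1$ if $z\in Z_-$. For distinct $i,j,k,l\in T$, the definition gives
\begin{equation}\label{eq:add}
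\nu(i,j)+\nu(k,l)-\nu(i,k)-\nu(j,l)=0.
\end{equation}

\emph{Step 5: The sign does not depend on $T$.} Let $S=\operatorname{cl}_f(\{i,j\})$. As $T$ is free, $S\cap T=\{i,j\}$. The sum $\ell_i+\ell_j+\sum_{g\in S\setminus T}p_g$ is direct, since a relation would have a small support, contrary to Lemma~\ref{lem:support} and \eqref{eq:large}. It has dimension $|S|+2$, so it equals $\ell_S$.

At the point $z$, some nonzero $a\in W^\perp$ kills $\ell_i$ and $\ell_j$, and hence kills $\ell_S$. Its support $U$ satisfies $f^*(U)<|T\cap U|\leq3$, so $U$ is large. Then $G\setminus U$ is a small set containing $S$ with $f\leq2$. By the maximality of $S$, we get $U=G\setminus S$.

Let $Y_{ij}\subset Y$ consist of the points at which some $a\in W^\perp$ has support $G\setminus S$, the $p_g$ with $g\neq i,j$ are independent, and neither $\ell_i$ nor $\ell_j$ lies in $W$. Such a point is determined by $a$ and the $p_g$ with $g\in S\setminus\{i,j\}$. So $Y_{ij}$ is the image of an open subset of
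\[
\mathbb P(\ell_S^\perp)\times\textstyle\prod_{g\in S\setminus\{i,j\}}\mathbb P_g,
\]
which is irreducible of dimension $m-5$.

We have $z\in Y_{ij}$. Otherwise we could move $W$ inside $\ker a$, or move $p_i$ or $p_j$, while fixing all other $p_g$, and obtain infinitely many zeros of $\xi_i\wedge\xi_j$ on $Y_T$. Thus $Y_{ij}$ dominates $\prod_{g\notin T}\mathbb P_g$, which also has dimension $m-5$, and $z$ is a general point of $Y_{ij}$. Therefore $\nu(i,j)$ records which of $Z_+$ and $Z_-$ contains $Y_{ij}$. The set $Y_{ij}$ was defined without reference to $T$.

\emph{Step 6: Contradiction.} Put $\nu(i,j)=0$ if $i=j$ or if no good set contains both. The function $\nu$ is symmetric, and $\nu(\gamma i,\gamma j)=\pm\nu(i,j)$, with the minus sign exactly when $\gamma$ exchanges $Z_+$ and $Z_-$. So $u_i=\mathbb E_j\,\nu(i,j)$ has mean zero and constant absolute value. Hence $u_i+u_j=0$ for at least half of the pairs.

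The function $w(i,j)=\nu(i,j)-u_i-u_j$ has mean zero in each variable, and $\mathbb E\,w^2\geq\frac12-130\varepsilon$. The left side of \eqref{eq:add} is unchanged if $\nu$ is replaced by $w$, and for random $i,j,k,l$ its four terms are then orthogonal. So its mean square is $4\,\mathbb E\,w^2>1$. But it is bounded by $4$ and vanishes with probability at least $1-130\varepsilon$, a contradiction.
\end{proof}

\subsection{From a balanced set to a circle}
Assume (H), and let $R$ be as in Lemma~\ref{lem:cut}. For submodular $f$ with $f(\varnothing)=0$, the Lov\'asz extension $\psi\mapsto\int_0^\infty f(\{\psi>s\})\,ds$ is convex and positively homogeneous on nonnegative functions~\cite{lovasz}. Hence, for $\psi=\sum_g\lambda_g1_{gR}$ with all $\lambda_g\geq0$,
\begin{equation}\label{eq:lov}
\int_0^\infty f(\{\psi>s\})\,ds\leq2\sum_g\lambda_g.
\end{equation}

Let $b=216\cdot2^{216}$ and $\eta=(\varepsilon/10)^b/b$. For an irreducible unitary representation $\chi$ of $G$, write $\widehat\phi(\chi)=\mathbb E_x\,\phi(x)\chi(x)^{-1}$. Let $\rho:G\to U(d)$ be the direct sum of the inequivalent nontrivial $\chi$ for which $\widehat{1_R}(\chi)$ has operator norm at least $\eta$. Parseval's identity gives $d\leq\eta^{-2}$. Let $N=\ker\rho$.

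\begin{lemma}\label{lem:kernel}
We have $|N|\leq2$. Moreover, some union $R'$ of cosets of $N$ has $f(R')\leq2$ and differs from $R$ in at most $\varepsilon m/5$ elements.
\end{lemma}
\begin{proof}
Let $\psi=|N|^{-1}\sum_{g\in N}1_{gR}$ and $\mu=\mathbb E\min(\psi,1-\psi)$. All Fourier coefficients of $1_R-\psi$ have norm at most $\eta$. Therefore
\begin{equation}\label{eq:unif}
\big|\mathbb E_{g,x}\,u(g)u'(x)(1_R-\psi)(g^{-1}x)\big|\leq\eta
\end{equation}
for all functions $u,u'$ bounded by $1$. Take random elements $g_a$ for $a\in[216]$ and $x_I$ for $I\subseteq[216]$, and put
\[
\Lambda(\phi)=\mathbb E\prod_I\Big(\prod_{a\in I}\phi(g_a^{-1}x_I)\prod_{a\notin I}(1-\phi)(g_a^{-1}x_I)\Big).
\]
Lemma~\ref{lem:petal}(b) gives $\Lambda(1_R)=0$. Replacing $1_R$ by $\psi$ in the $b$ factors one at a time and using \eqref{eq:unif}, we get $\Lambda(\psi)\leq b\eta$. Bounding each factor below by $\min(\psi,1-\psi)$ and applying Jensen's inequality twice, we get $\Lambda(\psi)\geq\mu^b$. So $\mu\leq\varepsilon/10$.

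If $\psi\leq5/6$ everywhere, then $\mu\geq\mathbb E\psi/5\geq\varepsilon/5$. Thus $\max\psi>5/6$, and similarly $\min\psi<1/6$. By \eqref{eq:lov}, some level set $R'=\{\psi>s\}$ other than $\varnothing$ and $G$ has $f(R')<3$. Lemma~\ref{lem:coset}(c) gives $|N|\leq2$. Finally, $R$ and $R'$ can differ only where $\psi=1/2$, which happens at $2\mu m$ elements.
\end{proof}

\begin{lemma}\label{lem:circle}
If $m$ exceeds an absolute constant, then $G/N$ is cyclic or dihedral.
\end{lemma}
\begin{proof}
For each summand $\chi$ of $\rho$, choose $w_\chi$ of norm at most $1/\eta$ such that $v_\chi=\widehat{1_R}(\chi)w_\chi$ is a unit vector. Collect these into vectors $w,v\in\mathbb C^d$, so that $\|w\|\leq\eta^{-2}$, and define
\[
\Phi(x)=\rho(x)v=\mathbb E_g\,1_{gR}(x)\rho(g)w.
\]
Let $L$ be a real linear functional on $\mathbb C^d$ of norm at most one. With $\lambda_g=(\|w\|+L(\rho(g)w))/m\geq0$, the function $\sum_g\lambda_g1_{gR}$ differs from $L\circ\Phi$ by a constant. So \eqref{eq:lov} gives
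\begin{equation}\label{eq:level}
\int_{-\infty}^\infty f(\{L\circ\Phi>s\})\,ds\leq c_0:=4\eta^{-2}.
\end{equation}

Suppose that there is a sequence of counterexamples with $m\to\infty$. After passing to a subsequence, $d$ is constant, $v$ converges to some $v_\infty$, and $\rho(G)$ converges in the Hausdorff metric to a closed subgroup $\mathbb G\subseteq U(d)$. By the theorem of Montgomery and Zippin~\cite[Sec.~5.3]{mz}, a compact subgroup of a Lie group that lies in a sufficiently small neighborhood of a compact subgroup $\mathbb G$ can be conjugated into $\mathbb G$ by an element close to the identity. So we may also assume that $\rho(G)\subset\mathbb G$. The sets $\Phi(G)$ converge to the orbit $\mathcal O=\mathbb Gv_\infty$, which is a compact manifold.

By Schur orthogonality, $\mathbb E_x|\langle\Phi(x),u\rangle|^2\geq\|u\|^2/d$ for all $u\in\mathbb C^d$. Hence $\mathcal O$ spans $\mathbb C^d$, and $\mathbb G$ acts faithfully on it. Since $|\rho(G)|\geq m/2$, the group $\mathbb G$ is infinite, and $\dim\mathcal O\geq1$.

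Suppose that $\dim\mathcal O\geq2$. Then for some functionals $L,L'$ of norm one, $(L,L')(\mathcal O)$ contains a square, of side $\lambda$ say. Let $c=\lceil2c_0/\lambda\rceil$, and take $M$ from Lemma~\ref{lem:petal}(c). By \eqref{eq:level}, at least half of the levels along each side of the square give sets with $f\leq c$. On each side, choose $M$ such levels at mutual distances at least $\lambda/(4M)$. For large $m$, the image of $\Phi(G)$ meets all the rectangles between consecutive levels. This gives a grid of size $M$, a contradiction. So $\dim\mathcal O=1$.

Suppose that $\mathcal O$ is disconnected, and let $\mathcal O_0$ be the component containing $v_\infty$. For large $m$, its stabilizer $H$ in $G$ is a proper subgroup of bounded index. The point $\Phi(x)$ is within $\|v-v_\infty\|$ of $\mathcal O_0$ if $x\in H$, and of $\mathcal O\setminus\mathcal O_0$ otherwise. Cover $\mathcal O_0$ by finitely many open cubes which stay at positive distance from $\mathcal O\setminus\mathcal O_0$ when their faces are moved outwards by some fixed $\lambda>0$. By \eqref{eq:level}, each face can be moved outwards by at most $\lambda$ so that the preimage of its half-space has $f\leq c_0/\lambda$. For large $m$, the preimage of the union of the resulting boxes is $H$. Submodularity and $f\geq0$ now bound $f(H)$ independently of $m$, contrary to Lemma~\ref{lem:coset}(b).

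So $\mathcal O$ is a single closed curve, on which $\mathbb G$ acts faithfully and preserves arc length. Hence $G/N\cong\rho(G)$ is a finite group of isometries of a circle. It is therefore cyclic or dihedral, contrary to the choice of the sequence.
\end{proof}

\begin{lemma}\label{lem:group}
If (H) holds and $m$ exceeds an absolute constant, then $G$ is as in Theorem~\ref{thm:main}(i).
\end{lemma}
\begin{proof}
If $N$ is trivial, this is Lemma~\ref{lem:circle}. Otherwise $N$ is central of order two. If $G/N$ is cyclic, then $G$ is $\mathbb Z_m$ or $\mathbb Z_2\times\mathbb Z_{m/2}$. It remains to exclude that $|N|=2$ and $G/N$ is dihedral. In that case, let $G_1\subset G$ be the preimage of the subgroup of rotations.

Let $(S,h)$ be $(R',f)$ or $(G\setminus R',f^*)$, chosen so that $|S|\leq m/2$. Call a nonempty proper union of cosets of $N$ \emph{tight} if it has $h=2$. By Lemmas~\ref{lem:coset}(c) and~\ref{lem:kernel}, $S$ is tight and $|S|>2$. If two tight sets of size at most $m/2$ meet, then their union and intersection are tight, by submodularity and Lemma~\ref{lem:coset}(c). By Lemma~\ref{lem:coset}(b), it suffices to find a tight coset with more than two elements.

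If $S$ lies in one coset of $G_1$, take a maximal tight set $S'\supseteq S$ inside that coset. Every translate that meets $S'$ lies in the same coset, and so equals $S'$ by maximality. Hence $S'$ is a coset of a subgroup.

Otherwise, take a minimal tight set $S'\subseteq S$ that meets both cosets of $G_1$. Let $x,y\in S'$ lie in different cosets and put $g=yx^{-1}$. Then $g$ is a reflection modulo $N$, so $g^2\in N$, and $S'\cap gS'$ contains both $x$ and $y$. By minimality, $gS'=S'$. Thus the stabilizer of $S'$ is transitive on $S'$, and $S'$ is a coset with at least four elements.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Gabidulin codes and Theorem~\ref{thm:construction} give $(i)\Rightarrow(ii)$, and $(ii)\Rightarrow(iii)$ is immediate. Now let $m_0$ be large enough for Lemma~\ref{lem:group}, and suppose that (i) fails. By Lemmas~\ref{lem:H} and~\ref{lem:group}, every $[m,2]$ code over an admissible field fails to be MRD over some larger admissible field. In particular, (ii) fails.

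Treating the codes one after another by transfinite induction, we obtain an admissible $\F_1$ over which no $[m,2]_{\E/\F}$ code is MRD. Repeating this gives admissible fields $\F_1\subseteq\F_2\subseteq\cdots$. Every code over their union $\F'$ is defined at a finite stage, so there is no $[m,2]_{\E'/\F'}$ MRD code, and (iii) fails.

If $\F$ is a number field, Lemma~\ref{lem:H} lets each step be a finite extension. There are countably many codes over each number field, so a diagonal enumeration treats all codes over all fields of the resulting tower in a single sequence. The union of this tower is algebraic over $\F$.\hfill\qed

\begin{thebibliography}{99}
\bibitem{delsarte} P.~Delsarte, ``Bilinear forms over a finite field, with applications to coding theory,'' \emph{J. Combin. Theory Ser. A}, vol.~25, 1978.
\bibitem{gabidulin} E.~M. Gabidulin, ``Theory of codes with maximum rank distance,'' \emph{Probl. Peredachi Inf.}, vol.~21, 1985.
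\bibitem{guralnick} R.~M. Guralnick, ``Invertible preservers and algebraic groups,'' \emph{Linear Algebra Appl.}, vol.~212/213, 1994.
\bibitem{roth} R.~M. Roth, ``Tensor codes for the rank metric,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.
\bibitem{alr} D.~Augot, P.~Loidreau, and G.~Robert, ``Generalized Gabidulin codes over fields of any characteristic,'' \emph{Des. Codes Cryptogr.}, vol.~86, 2018.
\bibitem{yrh} H.~Yildiz, N.~Raviv, and B.~Hassibi, ``Support constrained generator matrices of Gabidulin codes in characteristic zero,'' arXiv:2004.14430, 2020.
\bibitem{lovett} S.~Lovett, ``MDS matrices over small fields: A proof of the GM--MDS conjecture,'' in \emph{Proc. FOCS}, 2018.
\bibitem{yh} H.~Yildiz and B.~Hassibi, ``Optimum linear codes with support-constrained generator matrices over small fields,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.
\bibitem{acln} D.~Augot, A.~Couvreur, J.~Lavauzelle, and A.~Neri, ``Rank-metric codes over arbitrary Galois extensions and rank analogues of Reed--Muller codes,'' \emph{SIAM J. Appl. Algebra Geom.}, vol.~5, 2021.
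\bibitem{nz} A.~Neri and F.~Zullo, ``Rank-metric codes over arbitrary fields: Bounds and constructions,'' arXiv:2601.15464, 2026.
\bibitem{sheekey} J.~Sheekey, ``A new family of linear maximum rank distance codes,'' \emph{Adv. Math. Commun.}, vol.~10, 2016.
\bibitem{lp} G.~Longobardi and V.~Pepe, ``The classification of maximum scattered linear sets of $\mathrm{PG}(1,q^5)$,'' arXiv:2609.35617, 2026.
\bibitem{bgz} D.~Bartoli, A.~Giannoni, and G.~Zini, ``The classification of exceptional scattered polynomials,'' arXiv:2612.25629, 2026.
\bibitem{lz} G.~Longobardi and C.~Zanella, ``Linear sets and MRD-codes arising from a class of scattered linearized polynomials,'' \emph{J. Algebraic Combin.}, vol.~53, 2021.
\bibitem{nsz} A.~Neri, P.~Santonastaso, and F.~Zullo, ``Extending two families of maximum rank distance codes,'' arXiv:2104.07602, 2021.
\bibitem{fs} Sz.~L. Fancsali and P.~Sziklai, ``Lines in higgledy-piggledy arrangement,'' \emph{Electron. J. Combin.}, vol.~21, 2014.
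\bibitem{kollar} J.~Koll\'ar, ``A conjecture of Ax and degenerations of Fano varieties,'' \emph{Israel J. Math.}, vol.~162, 2007.
\bibitem{hamidoune} Y.~O. Hamidoune, ``On the connectivity of Cayley digraphs,'' \emph{European J. Combin.}, vol.~5, 1984.
\bibitem{dm} M.~DeVos and B.~Mohar, ``Small separations in vertex-transitive graphs,'' \emph{Electron. Notes Discrete Math.}, vol.~24, 2006.
\bibitem{bft} I.~Benjamini, H.~Finucane, and R.~Tessera, ``On the scaling limit of finite vertex transitive graphs with large diameter,'' \emph{Combinatorica}, vol.~37, 2017.
\bibitem{fj} M.~D. Fried and M.~Jarden, \emph{Field Arithmetic}, 2nd~ed. Springer, 2005.
\bibitem{ambro} F.~Ambro, ``Quasi-log varieties,'' \emph{Proc. Steklov Inst. Math.}, vol.~240, 2003.
\bibitem{mustata} M.~Musta\c{t}\u{a}, ``Singularities of pairs via jet schemes,'' \emph{J. Amer. Math. Soc.}, vol.~15, 2002.
\bibitem{lovasz} L.~Lov\'asz, ``Submodular functions and convexity,'' in \emph{Mathematical Programming: The State of the Art}. Springer, 1983.
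\bibitem{mz} D.~Montgomery and L.~Zippin, \emph{Topological Transformation Groups}. Interscience, 1955.
\end{thebibliography}

\end{document}
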